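\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{{\rm C}}
\newcommand{\D}{{\rm D}}
\newcommand{\err}{{\rm err}}

\begin{document}

\title{Three rates for the value of self-reference against noisy finite-memory opponents in prisoner's dilemma game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a repeated interaction, players may consult what their opponent did and also what they did themselves. Fujimoto and Kaneko observed that such self-reference cannot lower the best payoff against a fixed opponent. We ask how much it raises this payoff, and whether a longer record of the opponent can replace it. Let $L_n$ be the payoff per round lost by the best strategy that sees only the opponent's last $n$ actions. Here we prove that $L_n$ is eventually zero, is $e^{-\Theta(n)}$, or is $\Theta(1/n)$. This holds for every fixed finite-memory opponent that is noisy, meaning that its cooperation probabilities lie strictly between $0$ and $1$. When the best reply is unique, the exponential rate is that of the error with which players can infer their own state from the opponent's reactions. Against noisy memory-one opponents, the loss is always zero or exponentially small. Against tit-for-two-tats with the standard payoffs and a small error rate, it has order $1/n$. In that example, replicator learning from the unbiased strategy comes within $\varepsilon$ of the best payoff in time $O(\log(1/\varepsilon))$ with one bit of self-reference. Without self-reference it needs time $e^{\Omega(1/\varepsilon)}$, whatever the value of $n$.
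\end{abstract}

\section{Introduction}
People who deal with each other repeatedly have two sources of information, their partner's conduct and their own. The two are related, because the partner reacts. Someone who has forgotten their own behavior might reconstruct it from the way they have been treated. Can a long record of the other replace the knowledge of oneself?

The prisoner's dilemma (PD) game makes this question precise. In every round, two players choose between cooperation (C) and defection (D). A player earns $R$, $S$, $T$, or $P$ from the outcome CC, CD, DC, or DD, with that player's action written first, and $T>R>P>S$. The standard payoffs are $(T,R,P,S)=(5,3,1,0)$ \cite{Axelrod}. A reactive strategy depends on the opponent's last action \cite{NS90}, and a memory-one strategy depends on the last actions of both players \cite{NS93}. The two classes have been compared in models of evolution and learning \cite{Baek,Schmid}. Fujimoto and Kaneko \cite{FK} singled out the difference between them, the reference to one's own action, and found that it can expose a player to exploitation under mutual learning. Their benchmark is that self-reference is an advantage against a fixed opponent. This is their Eq.~(12),
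\begin{equation}
\max_{\text{memory-one}}u\ \ge\ \max_{\text{reactive}}u,
\label{E-FK}
\end{equation}
where $u$ is the long-run payoff. The inequality follows from the inclusion of the classes, so it leaves the size of the advantage undetermined.

Several studies identify classes that contain an exact best reply. A player needs no longer memory than the opponent \cite{PD}, and this principle extends to other ways of summarizing the history \cite{LNZ}. A reactive-$n$ strategy depends on the other player's last $n$ actions. Glynatsi et al.\ \cite{Glynatsi} showed that a best reply to it can be based on one's own last $n$ actions, and fewer suffice in additive games \cite{Lesigang}. These replies rely on self-reference. So do the finite-window controllers of Kara and Y\"uksel \cite{KY}, whose windows contain the controller's own actions. Closest to our method is the theorem of Travers and Crutchfield \cite{TC}, by which a passive observer identifies the state of an $\epsilon$-machine exponentially fast. A player differs from such an observer in that a wrong estimate leads to a wrong action, which corrupts the later observations. To our knowledge, the rate at which reactive-$n$ strategies approach the best payoff has not been determined before.

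In this study, we replace the right-hand side of Eq.~(\ref{E-FK}) by the reactive-$n$ class and determine the order of the gap for every fixed, noisy opponent with finite memory. The gap is eventually zero, exponentially small, or of order $1/n$. Rates such as $n^{-2}$, $n^{-1/2}$, and $e^{-\sqrt n}$ are impossible. We also characterize the opponents for which the slow rate occurs, and we find the exponent of the fast rate when the best reply is unique.

We set up the problem in \S~\ref{S2}. In \S~\ref{S3}, we give an example with a lower bound of order $1/n$ and state the general theorems. Their proofs are in \S~\ref{S4}. In \S~\ref{S5}, we compute the exponent for memory-one opponents, examine vanishing noise, and derive a consequence for the learning dynamics of \cite{FK}.

\section{Formulation of the value of self-reference}
\label{S2}
\subsection{Classes and strategies}
In round $t$, player X chooses $a_t$ and the opponent Y simultaneously chooses $b_t$, both in $\{\C,\D\}$. The payoff of X is $r(a_t,b_t)$. Fix $m\ge1$. The \emph{state} $s_t\in\mathcal S=(\{\C,\D\}^2)^m$ lists the outcomes of rounds $t-m,\dots,t-1$. We write $s\circ(a,b)$ for the state that follows $s$ after the outcome $(a,b)$.

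The opponent uses a fixed memory-$m$ strategy, playing $b$ with probability $y(b|s_t)$. Throughout the paper it is \emph{noisy}, which means that
\begin{equation}
y(b|s)\ge\eta>0\qquad\text{for all $b$ and $s$}.
\end{equation}
The letters $c$ and $K$ denote positive constants whose values may change from line to line. They, and the constants in asymptotic notation, may depend on the opponent and the payoffs but not on $n$.

A \emph{reactive-$n$ strategy} $x$ cooperates with probability $x_w\in[0,1]$ when the \emph{window} $w_t=b_{t-n}\cdots b_{t-1}$ equals $w$. Then $(s_t,w_t)$ is a Markov chain. After $n+m$ defections by Y, it can reach one and the same configuration from every starting point. Its stationary law is therefore unique, and hence continuous in $x$. Unless a starting point is specified, probabilities refer to stationary play indexed by $t\in\mathbb Z$. The stationary payoff of X is $u(x)$.

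\subsection{Analysis of best replies}
We use the standard linear program for long-run payoffs \cite{Puterman}. Let $\mathcal P$ be the polytope of probability distributions $\mu$ on $\mathcal S\times\{\C,\D\}$ that satisfy
\begin{equation}
\sum_{a'}\mu(s',a')=\sum_{s\circ(a,b)=s'}\mu(s,a)\,y(b|s)\qquad\text{for all }s'.
\label{E-flow}
\end{equation}
Put $u(\mu)=\sum_{s,a,b}\mu(s,a)y(b|s)r(a,b)$ and $U=\max_{\mathcal P}u$. For any strategy of X, every limit point of the expected frequencies of $(s_t,a_t)$ lies in $\mathcal P$. No strategy therefore earns more than $U$ in the long run. We study
\begin{equation}
L_n=U-\max_{x\text{ reactive-}n}u(x),
\end{equation}
which is nonnegative and nonincreasing in $n$.

Call an action $a$ \emph{safe} at $s$ if some maximizer has $\mu(s,a)>0$. Let $\mathcal S^*$ be the set of states that have a safe action. A round is a \emph{mistake} if $a_t$ is not safe at $s_t$. Write $\err(\mu)$, or $\err(x)$, for the probability of a mistake.

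\begin{lemma}
\label{L-safe}
(a) If $a$ is safe at $s$, then $s\circ(a,b)\in\mathcal S^*$ for both values of $b$. In the directed graph of these transitions, every edge lies on a cycle.

(b) For all $\mu\in\mathcal P$, we have $c\,\err(\mu)\le U-u(\mu)\le K\,\err(\mu)$.
\end{lemma}
\begin{proof}
Averaging maximizers gives a maximizer $\bar\mu$ that is positive on every safe pair. By Eq.~(\ref{E-flow}), the weights $\bar\mu(s,a)y(b|s)$ form a circulation that is positive exactly on the edges in (a). This proves (a).

If $\err(\mu)=0$, then $\bar\mu=\delta\mu+(1-\delta)\mu'$ for some $\delta>0$ and $\mu'\in\mathcal P$, so $\mu$ is a maximizer. The converse holds by definition. Thus $\err$ and $U-u$ are nonnegative affine functions that vanish at the same vertices of $\mathcal P$. Comparing them at the finitely many other vertices gives (b).
\end{proof}

Consequently, $U$ is attained by a memory-$m$ strategy that randomizes outside $\mathcal S^*$ and plays safely inside it. For $m=1$, the number $L_1$ is exactly the gap in Eq.~(\ref{E-FK}).

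\subsection{Best replies as machines}
A \emph{machine} is a nonempty finite set $Z$ of \emph{nodes} with transitions $(z,b)\mapsto zb$. Each node carries a state $s(z)$ and an action $a(z)$ that is safe at $s(z)$, and we require
\begin{equation}
s(zb)=s(z)\circ(a(z),b).
\label{E-machine}
\end{equation}
A machine is thus a best reply with internal memory. One always exists: take $Z=\mathcal S^*$ and choose a safe action at every state.

We say that \emph{the best reply is unique} if $u$ has only one maximizer on $\mathcal P$. Every stationary law of the machine just described is a maximizer. Uniqueness therefore implies that each state of $\mathcal S^*$ has a single safe action and that this machine is strongly connected. We then call it the \emph{canonical machine}.

Write $y(b|z)=y(b|s(z))$. For a word $w$ of actions of Y, let $zw$ be the node reached from $z$. Let $Q_z(w)$ be the probability that Y plays $w$ when X runs the machine from $z$, so that $Q_z(bw)=y(b|z)Q_{zb}(w)$. Two nodes $z,z'$ are \emph{twins} if
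\begin{equation}
zw\ne z'w\quad\text{and}\quad Q_z(w)=Q_{z'}(w)\qquad\text{for every word }w.
\end{equation}
The difference between twins never disappears, and it leaves no trace in the behavior of Y. More generally, we measure how easily nodes are confused by
\begin{equation}
\beta_n=\sum_{z,z'}\ \sum_{|w|=n,\ zw\ne z'w}\min\{Q_z(w),Q_{z'}(w)\}.
\end{equation}
A word $w$ \emph{tests} the pair $z,z'$ if either $zw=z'w$, or $y(\cdot|zv)\ne y(\cdot|z'v)$ for some proper prefix $v$ of $w$, possibly empty.

\begin{lemma}
\label{L-beta}
(a) For $N\ge|Z|^2$ and $k\ge0$, we have $\beta_{N+k}\le\beta_N\le|Z|^4\eta^{-k|Z|^2}\beta_{N+k}$.

(b) If there are no twins, then one nonempty word $w^*$ tests all pairs, and $\beta_n\le Ke^{-cn}$.
\end{lemma}
\begin{proof}
(a) Summing over the last letter gives $\beta_{N+1}\le\beta_N$. Now consider a term $(z,z',w)$ of $\beta_N$. The pair of nodes repeats within the first $|Z|^2$ steps. Thus $w=v_1vv_2$, where $|v_1v|\le|Z|^2$ and the nonempty word $v$ fixes both $zv_1$ and $z'v_1$. Replacing $v$ by $v^{k+1}$ gives a term of $\beta_{N+k|v|}$ that is at least $\eta^{k|v|}$ times as large. This replacement is injective for each of the at most $|Z|^4$ values of $(|v_1|,|v|)$, and $\beta_{N+k|v|}\le\beta_{N+k}$.

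(b) A pair that is not a pair of twins is tested by some word, and by all extensions of that word. Also, if $v$ tests $zw,z'w$, then $wv$ tests $z,z'$. Treating the pairs in turn and concatenating gives $w^*$. For every pair, the Cauchy--Schwarz inequality gives
\[
\sum_{|w|=|w^*|,\ zw\ne z'w}\sqrt{Q_z(w)Q_{z'}(w)}<1.
\]
Indeed, equality would require that no word of this length merges the pair and that the two laws agree on such words. Then $w^*$ would not test the pair. Bound the minimum in $\beta_n$ by the geometric mean, and apply this inequality to successive blocks of length $|w^*|$.
\end{proof}

\section{Result for long reactive memory}
\label{S3}
\subsection{Loss against tit-for-two-tats}
Noisy tit-for-two-tats (TF2T) cooperates with probability $\eta$ if X defected in both of the last two rounds, and with probability $1-\eta$ otherwise. It is well known that TF2T can be exploited by alternating C and D \cite{Axelrod}, which requires only the memory of one's own last action. Put
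\[
u_0=(1-\eta)R+\eta S,\qquad G=(1-\eta)(T-R)+\eta(P-S),
\]
and assume
\begin{equation}
(1-2\eta)\min\{R-S,\,T-P\}\ge G.
\label{E-cond}
\end{equation}
This holds for small $\eta$ whenever $2R>T+S$. With the standard payoffs, it holds for $\eta\le1/5$.

\begin{proposition}
\label{P-tf2t}
Against noisy TF2T satisfying Eq.~(\ref{E-cond}), alternation is a best reply, and
\[
L_n\ge\frac{G}{4(n+2)}\qquad\text{for all }n\ge1.
\]
\end{proposition}
\begin{proof}
Let $\pi$ denote the frequencies of strings of consecutive actions of X. Since $\pi_{\C\D}=\pi_{\D\C}$, we have $\pi_\D=(1+\pi_{\D\D}-\pi_{\C\C})/2$. Hence
\begin{equation}
\begin{split}
u&=u_0+G\pi_\D-(1-2\eta)\{(R-S)\pi_{\D\D\C}+(T-P)\pi_{\D\D\D}\}\\
&\le u_0+\frac G2-\frac G2(\pi_{\C\C}+\pi_{\D\D}).
\end{split}
\label{E-tf2t}
\end{equation}
Alternation attains $U=u_0+G/2$.

Let X use a reactive-$n$ strategy. Let $f(a)$ be the probability that it answers with $a$ to a window of independent letters, each equal to C with probability $1-\eta$. As long as X alternates, Y draws its actions in exactly this way. For $a_{-2},\dots,a_n$ to alternate and end in $a$, the pair $a_{-2}a_{-1}$ must be a specified one of CD and DC, which has probability at most $1/2$. The whole event thus has probability at most $f(a)/2$.

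Summing over $a$, we find that these $n+3$ actions alternate with probability at most $1/2$. A union bound gives $(n+2)(\pi_{\C\C}+\pi_{\D\D})\ge1/2$, and Eq.~(\ref{E-tf2t}) completes the proof.
\end{proof}

\subsection{Classification of all noisy opponents}
In this example, the two phases of alternation are twins. Our main result is that twins are the only obstacle to exponentially fast convergence, and that they never cost more than order $1/n$.

\begin{theorem}
\label{T-main}
For every noisy opponent with finite memory, exactly one of the following holds:
\begin{enumerate}
\item[(i)] $L_n=0$ for all large $n$;
\item[(ii)] $L_n=e^{-\Theta(n)}$;
\item[(iii)] $L_n=\Theta(1/n)$.
\end{enumerate}
Case (iii) holds if and only if every machine has twins.
\end{theorem}

\begin{theorem}
\label{T-unique}
Suppose in addition that the best reply is unique. If the canonical machine has twins, then $L_n=\Theta(1/n)$. Otherwise, with $\beta_n$ computed for this machine,
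\[
\frac{c\,\beta_n}{n}\le L_n\le e^{o(n)}\beta_n\qquad\text{for all large }n.
\]
\end{theorem}

All three cases occur with the standard payoffs. Proposition~\ref{P-tf2t} gives case (iii), and \S~\ref{S5-1} gives the other two.

\section{Mechanism of the three rates}
\label{S4}
Both of our upper bounds imitate a machine. Player X computes a \emph{pointer} $z_t\in Z$ as a fixed function of the window and plays $a(z_t)$. Round $t$ is a \emph{jump} if $z_t\ne z_{t-1}b_{t-1}$. If none of the rounds $t-m+1,\dots,t$ is a jump, then $s_t=s(z_t)$ by Eq.~(\ref{E-machine}), so round $t$ is not a mistake. Lemma~\ref{L-safe} gives
\begin{equation}
L_n\le K\Pr(\text{round $0$ is a jump}).
\label{E-jump}
\end{equation}

\subsection{The opponent's noise serves as a clock}
We first use the actions of Y to mark a sparse set of rounds. The rule must work however X uses the marks, since X influences Y. It adapts the restricted recompression of Kociumaka et al.\ \cite{KRRW}, with the actions of Y in place of random choices.

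\begin{lemma}
\label{L-mark}
For every integer $\ell\ge1$, there is a time-invariant rule for declaring rounds to be \emph{markers}, with the following properties.
\begin{enumerate}
\item[(a)] Whether $t$ is a marker depends only on $b_{t-\ell},\dots,b_{t-1}$.
\item[(b)] Any $\ell$ consecutive rounds contain a marker.
\item[(c)] For any strategy of X, any history before round $0$, and any $H\ge\ell$, the expected number of markers in $[0,H)$ is at most $64H/(\eta^4\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\ell<4/\eta^2$, mark every round. Otherwise put $\kappa=(1-\eta^2/2)^{-1}<2$, and let $J$ be the largest integer with $4\kappa^J/\eta^2\le\ell$. Start with $M_0=\mathbb Z$. An element $t\in M_j$ is \emph{dropped} if its predecessor $t'$ in $M_j$ satisfies
\[
t-t'\le\kappa^j\qquad\text{and}\qquad(b_{t'},b_t)=(\C,\D).
\]
Let $M_{j+1}=\{t+1:\ t\in M_j\text{ is not dropped}\}$. The markers are the elements of $M_J$.

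By induction, membership of $t$ in $M_j$ depends only on letters before round $t$. Passing to $M_{j+1}$ increases the number of letters needed by at most $\kappa^j+1$. The predecessor of a dropped element is never dropped, so the largest gap increases by at most $\kappa^j$. Properties (a) and (b) follow from
\[
1+\sum_{j<J}2\kappa^j\le\frac{2\kappa^J}{\kappa-1}\le\ell.
\]

For (c), let $\nu_j$ be the expected size of $M_j\cap[0,H)$, and let $j<J$. In expectation, at least $\eta\nu_j$ of its elements $t$ have $b_t=\C$. Thus at least $\eta\nu_j-1$ have a predecessor with the letter C. This last property is known before round $t$, so in expectation at least $\eta^2\nu_j-1$ elements show the pattern $(\C,\D)$. At most $H\kappa^{-j}+1$ elements are farther than $\kappa^j$ from their predecessors, and the shift brings at most one new element into the interval. Since $H\ge\kappa^j$,
\[
\nu_{j+1}\le(1-\eta^2)\nu_j+H\kappa^{-j}+3\le(1-\eta^2)\nu_j+4H\kappa^{-j}.
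\]
Induction gives $\nu_j\le8\eta^{-2}H\kappa^{-j}$ for $j\le J$. Finally, $\kappa^J\ge\eta^2\ell/8$.
\end{proof}

\begin{proposition}
\label{P-clock}
For every noisy opponent with finite memory, $L_n=O(1/n)$.
\end{proposition}
\begin{proof}
Take any machine and $\ell=\lfloor n/2\rfloor$. Set the pointer to a fixed node at every marker, and put $z_t=z_{t-1}b_{t-1}$ in other rounds. By Lemma~\ref{L-mark}(a) and (b), the pointer is a function of the last $2\ell$ actions of Y. Only markers can be jumps. Apply Lemma~\ref{L-mark}(c) and Eq.~(\ref{E-jump}).
\end{proof}

\subsection{The opponent's reactions serve as a record}
Without twins, X can estimate its current node from the window. The difficulty is to recover from a wrong estimate, after which the window no longer comes from any single run of the machine. We use a likelihood that slightly favors recent rounds, and we consult it only at markers. Between markers, X acts on its estimate and thereby produces evidence for it. Old evidence against the estimate fades, so the play becomes consistent again.

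\begin{proposition}
\label{P-record}
For every machine without twins, $L_n\le e^{o(n)}\beta_n$ for all large $n$.
\end{proposition}
\begin{proof}
Fix $\gamma\in(0,1]$ and let $n$ be large. Put
\[
\ell=\lceil\sqrt n\,\rceil,\qquad N=n-\ell,\qquad\theta=e^{-\gamma/N},\qquad\Lambda=\log(1/\eta),\qquad H=2N^2.
\]
A \emph{path} is a sequence of nodes with $\zeta_{i+1}=\zeta_ib_i$. At a marker $t$, player X selects the path $\zeta_{t-N},\dots,\zeta_t$ with the highest score
\[
\sum_{i=t-N}^{t-1}\theta^{t-i}\log y(b_i|\zeta_i)
\]
and sets $z_t=\zeta_t$. Ties are broken by a fixed order on the initial nodes. In other rounds, $z_t=z_{t-1}b_{t-1}$. The pointer depends only on the last $N+\ell=n$ actions of Y. Call a round \emph{locked} if none of the preceding $N+m$ rounds is a jump.

\medskip
\noindent{\bf Step 1. A locked round is rarely a jump.}
Suppose that round $t$ is locked, and put $z=z_{t-N}$ and $w=b_{t-N}\cdots b_{t-1}$. The actual states in these $N$ rounds are those along the path from $z$. For given $z$ and $w$, this event therefore has probability at most $Q_z(w)$.

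If $t$ is also a jump, then some node $z'$ with $z'w\ne zw$ starts a path whose score is at least as high. All weights are within $\gamma$ of $1$, and the two logarithms in any round differ by at most $\Lambda$. Hence $Q_{z'}(w)\ge e^{-\gamma\Lambda N}Q_z(w)$. Summing over $z$, $z'$, and $w$ gives
\begin{equation}
\Pr(t\text{ is locked and is a jump})\le e^{\gamma\Lambda N}\beta_N.
\label{E-leave}
\end{equation}

\medskip
\noindent{\bf Step 2. A path that nearly fits the play determines the estimate.}
In Steps 2 and 3, we show that round $H$ is locked with probability at least $1/2$, given any history before round $0$. For a path $\zeta$, define
\[
\lambda_i(\zeta)=\log\frac{y(b_i|\zeta_i)}{y(b_i|s_i)},\qquad
d_i(\zeta)=\sum_b y(b|s_i)\log\frac{y(b|s_i)}{y(b|\zeta_i)}.
\]
We have $|\lambda_i|\le\Lambda$ and $0\le d_i\le\Lambda$. For a fixed initial round and node, $\lambda_i+d_i$ is a bounded martingale difference. With probability at least $1/2$, all of the following hold.
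\begin{enumerate}
\item[(A)] There are at most $256H/(\eta^4\ell)$ markers in $[0,H)$.
\item[(B)] For all $0\le t_1<t_2\le H$ and every path on $[t_1,t_2]$,
\[
\Big|\sum_{i=t_1}^{t_2-1}\theta^{t_2-i}(\lambda_i+d_i)\Big|\le\sqrt{t_2-t_1}\,\log N.
\]
\item[(C)] In any $\lceil\log^2N\rceil$ consecutive rounds of $[0,H)$, the actions of Y contain the word $w^*$ of Lemma~\ref{L-beta}.
\end{enumerate}
Indeed, (A) fails with probability at most $1/4$ by Markov's inequality. Each of the polynomially many conditions in (B) and (C) fails with probability at most $Ke^{-c\log^2N}$. For (B) this is Azuma's inequality. For (C), each block of length $|w^*|$ equals $w^*$ with conditional probability at least $\eta^{|w^*|}$. These bounds are uniform in the history. We assume (A)--(C) until the end of Step 3.

For $N\le t\le H$, put
\[
W_t(\zeta)=\sum_{i=t-N}^{t-1}\theta^{t-i}\lambda_i(\zeta),\qquad
\Delta_t(\zeta)=\sum_{i=t-N}^{t-1}d_i(\zeta).
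\]
The score differs from $W_t$ by a term that does not depend on the path, so X maximizes $W_t$. The weights lie in $[1/3,1]$, and (B) gives
\begin{equation}
-\Delta_t(\zeta)-\sqrt N\log N\le W_t(\zeta)\le-\tfrac13\Delta_t(\zeta)+\sqrt N\log N.
\label{E-WD}
\end{equation}

Two paths $\zeta,\zeta'$ with different endpoints have never merged. Every occurrence of $w^*$ in $[t-N,t)$ therefore contains a round with $y(\cdot|\zeta_i)\ne y(\cdot|\zeta'_i)$. These two laws cannot both equal $y(\cdot|s_i)$, and only finitely many laws occur. Thus $d_i(\zeta)+d_i(\zeta')\ge c$ in that round. By (C),
\[
\Delta_t(\zeta)+\Delta_t(\zeta')\ge cN/\log^2N.
\]
Together with Eq.~(\ref{E-WD}), this shows for large $N$ that
\begin{equation}
\Delta_t(\zeta)\le N^{0.9}\quad\Longrightarrow\quad\text{every path maximizing $W_t$ ends at $\zeta_t$}.
\label{E-win}
\end{equation}

\medskip
\noindent{\bf Step 3. Such a path appears and persists.}
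Put $\Phi_t=\max_\zeta W_t(\zeta)$, so that $|\Phi_t|\le\Lambda N$. Let $t<t'$ be consecutive markers in $[N,N^2]$. Extend the path $\zeta$ selected at $t$ up to $t'$. Then
\[
\Phi_{t'}\ge W_{t'}(\zeta)=\theta^{t'-t}\Phi_t+\sum_{i=t}^{t'-1}\theta^{t'-i}\lambda_i(\zeta)-\sum_{i=t-N}^{t'-N-1}\theta^{t'-i}\lambda_i(\zeta).
\]
The pointer follows $\zeta$ during $[t,t')$. Hence $s_i=s(\zeta_i)$ for $t+m\le i<t'$, and the first sum is at least $-m\Lambda$. The second sum is at most $\sqrt\ell\log N$, by (B) and $d_i\ge0$.

Suppose that $\Phi_t<-N^{0.8}$ at every marker in $[N,N^2]$. Since $1-\theta^{t'-t}\ge\gamma(t'-t)/(2N)$, we obtain
\[
\Phi_{t'}-\Phi_t\ge\frac\gamma2N^{-0.2}(t'-t)-m\Lambda-\sqrt\ell\log N.
\]
Sum over consecutive markers. Their gaps add up to at least $N^2/2$, and by (A) there are $O(N^{1.5})$ of them. Thus
\[
2\Lambda N\ge\frac\gamma4N^{1.8}-O(N^{1.75}\log N),
\]
which is false for large $N$.

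Some marker $t\in[N,N^2]$ therefore has $\Phi_t\ge-N^{0.8}$. By Eq.~(\ref{E-WD}), the path $\zeta$ selected there has $\Delta_t(\zeta)\le4N^{0.8}$. Extend it up to $H$. If $t<t'\le H$ and there is no jump strictly between $t$ and $t'$, then $d_i(\zeta)=0$ for $t+m\le i<t'$. Consequently,
\[
\Delta_{t'}(\zeta)\le\Delta_t(\zeta)+m\Lambda\le N^{0.9},
\]
and Eq.~(\ref{E-win}) shows that $t'$ is not a jump either. By induction, there is no jump in $(N^2,H]$. Round $H$ is locked, as claimed.

\medskip
\noindent{\bf Step 4. Jumps are rare in stationary play.}
By Steps 2 and 3, given any history, the next $k$ rounds are all unlocked with probability at most $2^{-\lfloor k/H\rfloor}$. In particular, there is almost surely a last locked round $-k\le0$. If round $0$ is a jump, then so is round $-k$: either $k=0$, or round $-k+1$ is unlocked. Equation~(\ref{E-leave}) now gives
\[
\Pr(\text{round $0$ is a jump})\le e^{\gamma\Lambda N}\beta_N\sum_{k\ge0}2^{-\lfloor k/H\rfloor}=4N^2e^{\gamma\Lambda N}\beta_N.
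\]
Lemma~\ref{L-beta}(a) gives $\beta_N\le e^{O(\sqrt n)}\beta_n$. By Eq.~(\ref{E-jump}), $L_n\le e^{2\gamma\Lambda n}\beta_n$ for all large $n$. Since $\gamma$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Absence of intermediate rates}
We next show that a single strategy that does much better than $1/n$ already yields a machine without twins. The statement resembles the speed-up theorems of distributed computing \cite{CP}.

\begin{proposition}
\label{P-gap}
If $\liminf_{n\to\infty}nL_n=0$, then some machine has no twins.
\end{proposition}
\begin{proof}
By Lemma~\ref{L-safe}(b), we can choose $n\ge\max\{m,|\mathcal S|\eta^{-|\mathcal S|}\}$ and a reactive-$n$ strategy $x$ such that, with $H=20n$,
\begin{equation}
H\,\err(x)+H^2(1-\eta)^n\le\tfrac12.
\label{E-choice}
\end{equation}

\medskip
\noindent{\bf Step 1. We remove the randomness of X.}
For $t<t'$, the equality $w_t=w_{t'}$ requires each letter of $w_{t'}$ to equal a specified earlier letter. Its probability is at most $(1-\eta)^n$. By Eq.~(\ref{E-choice}), with probability at least $1/2$, the rounds $0,\dots,H-1$ have distinct windows and contain no mistake.

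Draw a deterministic strategy $g$ by setting $g(w)=\C$ with probability $x_w$, independently for each $w$. Independently draw $(s_0,w_0)$ from the stationary law of $x$. Any sequence of $H$ rounds with distinct windows has the same probability under the random $g$ as under $x$. We can therefore fix $g$ and a starting point $z^\circ=(s^\circ,w^\circ)$ from which $g$ makes no mistake for $H$ rounds with probability at least $1/2$. In particular, $g(w^\circ)$ is safe at $s^\circ$.

\medskip
\noindent{\bf Step 2. We replace every mistake by a restart.}
Let $\mathcal S^\circ$ be the set of states reachable from $s^\circ$ by safe actions. By Lemma~\ref{L-safe}(a), each $s\in\mathcal S^\circ\setminus\{s^\circ\}$ has a safe action $h(s)$ that begins a shortest safe route back to $s^\circ$. Under $h$, the expected time to reach $s^\circ$ is at most $|\mathcal S|\eta^{-|\mathcal S|}\le n$.

The machine has two kinds of nodes. An \emph{active} node is a pair $(s,w)$ with $s\in\mathcal S^\circ$ and $g(w)$ safe at $s$, and its action is $g(w)$. A \emph{returning} node is written $[s]$, with $s\in\mathcal S^\circ\setminus\{s^\circ\}$, and its action is $h(s)$. Both carry the state $s$. We also put $[s^\circ]=z^\circ$.

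On the letter $b$, a returning node $[s]$ moves to $[s\circ(h(s),b)]$. An active node $(s,w)$ forms $s'=s\circ(g(w),b)$ and the shifted window $w'$. It moves to $(s',w')$ if this is an active node. Otherwise its \emph{active phase} ends, and it moves to $[s']$. Every action is safe and Eq.~(\ref{E-machine}) holds, so this is a machine.

\medskip
\noindent{\bf Step 3. The machine has no twins.}
Run the machine from any node. Call a round \emph{clean} if it belongs to an active phase that began at least $n+m$ rounds earlier. In a clean round $t$, the stored windows of rounds $t-m,\dots,t$ consist of letters actually played by Y. They determine the last $m$ actions of X. The node in a clean round is thus a fixed function of the last $n+m$ actions of Y.

Every active phase, except possibly one in progress at the start, begins at $z^\circ$. It then lasts at least $H$ rounds with conditional probability at least $1/2$. At most $t/H+1$ phases of that length can begin in the first $t$ rounds. The expected number of phases beginning at $z^\circ$ in these rounds is therefore at most $2(t/H+1)$. Each active phase contains at most $2n$ unclean rounds, and the return that follows it has conditional mean length at most $n$. Allowing for the initial phase, the expected number of unclean rounds among the first $t$ is at most
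\[
3n\,(2t/H+3)=0.3\,t+9n.
\]

Suppose that $z$ and $z'$ were twins. Run the machine from both, using one sequence of letters with their common law. The last estimate applies to both runs. For large $t$, some round is then clean in both with positive probability. In that round the two nodes coincide, a contradiction.
\end{proof}

\subsection{Lower bounds and completion of the proofs}
\begin{proof}[Proof of Theorem~\ref{T-main}]
If every machine has twins, Propositions~\ref{P-clock} and \ref{P-gap} give $L_n=\Theta(1/n)$. Otherwise, Proposition~\ref{P-record} and Lemma~\ref{L-beta}(b) give $L_n\le e^{-cn}$ for large $n$. Since $L_n$ is nonincreasing, it remains to show that $L_n>0$ implies $L_n\ge c\eta^n$.

Given a reactive-$n$ strategy $x$, let $g(w)$ be an action that $x$ plays with probability at least $1/2$ at $w$. Under $g$, the pair $(s_t,a_t)$ is a function of the last $n+m$ actions of Y. If $L_n>0$, then some word of this length makes round $t$ a mistake. Under $x$, the probability that Y plays this word and X agrees with $g$ in rounds $t-m,\dots,t$ is at least $\eta^{n+m}2^{-m-1}$. Lemma~\ref{L-safe}(b) gives the claim.
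\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-unique}]
For any machine, the map $z\mapsto s(z)$ into the canonical machine commutes with transitions, because safe actions are unique. It is onto, because the canonical machine is strongly connected. Preimages of twins are twins. Thus, if the canonical machine has twins, every machine does, and Theorem~\ref{T-main} applies.

Otherwise the upper bound is Proposition~\ref{P-record}. For the lower bound, let $x$ be a best reactive-$n$ strategy and put $k=n+m$. Since $L_n\to0$, the law of $(s_0,a_0)$ tends to the unique maximizer. Hence $\Pr(s_0=s)\ge c$ for all $s\in\mathcal S^*$ and all large $n$.

For $s\in\mathcal S^*$ and $w=b_0\cdots b_{k-1}$, the path from $s$ along $w$ prescribes an action in each round. Let $\phi(s,w)$ be the probability that $x$, when fed the word $w$, departs from this prescription in one of the rounds $n,\dots,k-1$. All windows used in these rounds lie inside $w$.

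Given $s_0=s$, consider an auxiliary play in which Y draws $w$ from $Q_s$ regardless of the actions of X. It can be coupled with the real play up to and including the first departure of X from the path. That departure is a mistake. Therefore
\[
k\,\err(x)\ge c\sum_{s\in\mathcal S^*}\sum_{|w|=k}Q_s(w)\phi(s,w).
\]
If $sw\ne s'w$, the two paths prescribe different actions in one of the last $m$ rounds. Then $\phi(s,w)+\phi(s',w)\ge1$, and so
\[
\min\{Q_s(w),Q_{s'}(w)\}\le Q_s(w)\phi(s,w)+Q_{s'}(w)\phi(s',w).
\]
Summing gives $\beta_k\le Kk\,\err(x)$. Lemmas~\ref{L-safe}(b) and \ref{L-beta}(a) now give $L_n\ge c\beta_n/n$.
\end{proof}

\section{Scope of the result}
\label{S5}
\subsection{Rates over memory-one opponents}
\label{S5-1}
Let $m=1$, as in \cite{FK}. If always cooperating or always defecting is a best reply, then $L_n=0$. If the best reply is unique and uses both actions, then $\mathcal S^*$ contains all four outcomes. In that case, let $B$ be the set of actions $b$ of Y for which the safe actions at $(\C,b)$ and $(\D,b)$ differ. After each $b\in B$, player X either always repeats or always switches its own action. The sets $B=\emptyset$, $\{\D\}$, $\{\C\}$, and $\{\C,\D\}$ correspond to the classes named 1212, 1214, 1232, and 1234 in \cite{FK}. If $B=\emptyset$, the best reply is reactive and $L_n=0$.

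\begin{proposition}
\label{P-one}
Against every noisy memory-one opponent, $L_n\le e^{-cn}$ for large $n$. Suppose further that the best reply is unique, uses both actions, and has $B\ne\emptyset$. Then $L_n=\rho^{n+o(n)}$, where $\rho$ is given as follows.
\begin{enumerate}
\item[(a)] If $B=\{b\}$ and X repeats after $b$, then $\rho=\min\{y(b|\C,b),\,y(b|\D,b)\}$.
\item[(b)] Otherwise, $\rho$ is the largest eigenvalue of the matrix
\[
\Gamma_{bb'}=\sqrt{y(b'|\C,b)\,y(b'|\D,b)},\qquad b,b'\in B.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Take a machine with $Z=\mathcal S^*$. If $z,z'$ are twins, then for each $b$ the nodes $zb,z'b$ are twins, and they must be $(\C,b)$ and $(\D,b)$. Thus $y(\cdot|\C,b)=y(\cdot|\D,b)$ for both $b$. The opponent ignores X, always defecting is a best reply, and $L_n=0$. If there are no twins, Theorem~\ref{T-main} applies. This proves the first claim.

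Under the further assumptions, the canonical machine consequently has no twins. By Theorem~\ref{T-unique}, it suffices to evaluate $\beta_n$. Two paths stay distinct exactly when their first actions differ and all letters except the last lie in $B$. The first and last letters affect only constant factors. Up to such factors, $\beta_n$ thus equals $\sum_{w\in B^n}\min\{Q(w),Q'(w)\}$, where $Q,Q'$ belong to two nodes with different actions. This gives (a).

In case (b), X switches after at least one $b\in B$. Otherwise it would repeat after both letters, and the canonical machine would not be strongly connected. Write
\[
\min\{Q,Q'\}=\sqrt{QQ'}\,\exp\big(-\tfrac12|\log(Q/Q')|\big).
\]
Let $v$ be a positive right eigenvector of $\Gamma$. Up to constant factors, $\sqrt{Q(w)Q'(w)}$ is $\rho^n$ times the probability of $w$ under the stationary chain on $B$ with transitions $\Gamma_{bb'}v_{b'}/(\rho v_b)$. When driven by this chain, the first path is an irreducible Markov chain on $\{\C,\D\}\times B$. Exchanging C and D in the first coordinate preserves its transition probabilities and reverses the increments of $\log(Q/Q')$. These increments therefore have stationary mean zero. By the ergodic theorem, $\log(Q/Q')=o(n)$ in probability, and hence $\beta_n=\rho^ne^{o(n)}$.
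\end{proof}

For example, let Y be reactive, cooperating with probability $p$ after C and $q$ after D, where $0<p,q<1$. Permanent cooperation, permanent defection, and alternation earn
\[
u_\C=pR+(1-p)S,\quad u_\D=qT+(1-q)P,\quad u_{\rm A}=\tfrac12\{qR+(1-q)S+pT+(1-p)P\}.
\]
In the notation of Proposition~\ref{P-tf2t}, any strategy earns $\pi_{\C\C}u_\C+\pi_{\D\D}u_\D+(1-\pi_{\C\C}-\pi_{\D\D})u_{\rm A}$. Thus $L_n=0$ if $u_{\rm A}\le\max\{u_\C,u_\D\}$. Otherwise alternation is the unique best reply, $\Gamma$ has two equal rows, and
\begin{equation}
L_n=\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)^{n+o(n)}.
\end{equation}
The base is the Bhattacharyya coefficient of the opponent's two reactions, familiar from hypothesis testing \cite{Kailath}. With the standard payoffs, $(p,q)=(1/2,1/10)$ gives $(u_\C,u_\D,u_{\rm A})=(1.5,1.4,1.65)$ and $L_n=(2/\sqrt5)^{n+o(n)}$. The opponent $(0.9,0.1)$ in Fig.~2 of \cite{FK} gives $(2.7,1.4,2.45)$, so for it Eq.~(\ref{E-FK}) is an equality.

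\subsection{Failure of uniformity as the noise vanishes}
The constants in Theorem~\ref{T-main} must depend on the opponent. Already for memory two, no length of window works uniformly.

\begin{proposition}
For every $n$, the supremum of $L_n$ over noisy memory-two opponents is at least $(T+R)/2-P$.
\end{proposition}
\begin{proof}
After its own defection, let Y cooperate with probability $\delta^2$. After its own cooperation, let Y defect with probability $\delta$ if the last two actions of X agree, and with probability $\delta^3$ if they differ. Against alternation, Y defects in a fraction $\delta/(1+\delta)$ of the rounds. Hence $U\ge(T+R)/2-O(\delta)$.

Let X be reactive-$n$, and let $f$ be the frequency with which Y cooperates. Two draws by X at the all-C window agree with probability at least $1/2$. Thus the event that $b_{t-n-2},\dots,b_{t-1}$ are all C and $a_{t-2}=a_{t-1}$ has probability at least $f(1-\delta)^{n+1}/2$. Since Y switches equally often in both directions,
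\[
(1-f)\delta^2\ge\delta f(1-\delta)^{n+1}/2.
\]
For fixed $n$, this forces $f\to0$ as $\delta\to0$, uniformly in the strategy of X. The payoff of X is at most $P+(T-P)f$, which proves the claim.
\end{proof}

\subsection{Consequence for one-sided learning}
Under the learning rule of \cite{FK}, each cooperation probability evolves in the learning time $\tau$ by
\begin{equation}
\frac{dx_i}{d\tau}=x_i(1-x_i)\frac{\partial u}{\partial x_i}.
\label{E-learn}
\end{equation}
We compare reactive-$n$ learners with a learner that refers only to its own last action, the class named 1133 in \cite{FK}.

\begin{proposition}
Take the standard payoffs and a fixed noisy TF2T opponent with $0<\eta<1/5$. Start Eq.~(\ref{E-learn}) with all probabilities equal to $1/2$, and let $\varepsilon>0$ be small. The learner that refers to its own last action reaches the payoff $U-\varepsilon$ in time $O(\log(1/\varepsilon))$. No reactive-$n$ learner, for any $n$, reaches it before time $e^{c/\varepsilon}$.
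\end{proposition}
\begin{proof}
For the first learner, let $\xi$ and $\chi$ be the probabilities of switching after its own C and D, respectively. They also obey Eq.~(\ref{E-learn}). By Eq.~(\ref{E-tf2t}),
\[
u=u_0+\frac{\xi}{\xi+\chi}F(\chi),\qquad F(\chi)=2-\eta-(1-2\eta)(1-\chi)(4-\chi).
\]
On $[1/2,1]^2$, we have $F\ge1/4$ and
\[
(\xi+\chi)F'-F\ge3(1-2\eta)-(2-\eta)=1-5\eta>0.
\]
Both partial derivatives of $u$ are therefore bounded below by a positive constant. Hence $1-\xi$ and $1-\chi$ decay exponentially in $\tau$, and so does $U-u$.

By Proposition~\ref{P-tf2t}, a reactive-$n$ learner needs $n\ge G/(4\varepsilon)-2$, so we may assume $n\ge2$. Consider the box in which $|x_w-1/2|\le n^{-2}$ for all $w$. In this box, X repeats its action with probability at least $1/4$. Thus $U-u\ge G/8>\varepsilon$, and the learner must leave the box.

For $x$ in the box, we couple two plays started from any two configurations. With probability at least $(\eta/4)^{2m}$, both have the outcome DD in the next $m$ rounds, after which their states agree. We then use common random numbers. While the states agree, the actions of Y agree, and those of X differ with probability at most $2n^{-2}$ per round. With probability at least $(1-2n^{-2})^n\ge1/4$, the states and windows coincide after $n$ more rounds. Repeating the attempt, the plays coalesce in expected time $O(n)$.

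By the derivative formula for a stationary law (\S~2.4 of \cite{FK}), $\partial u/\partial x_w$ equals $\Pr(w_t=w)$ times the expected total payoff difference between playing C and playing D at $w$. The first factor is at most $(1-\eta)^n$, and the coupling bounds the second by $Kn$ in absolute value. Leaving the box thus takes time at least $c\,n^{-3}(1-\eta)^{-n}$. With $n\ge G/(4\varepsilon)-2$, this gives the claim.
\end{proof}

\section{Summary and discussion}
We determined how far the advantage of self-reference in Eq.~(\ref{E-FK}) can be reduced by a longer record of the opponent. Against a fixed noisy opponent with finite memory, the remaining loss is eventually zero, exponentially small, or of order $1/n$. The opponent's behavior helps in two ways. Its noise always supplies a clock, which limits the loss to $O(1/n)$. Its reactions supply a record of the player's own state exactly when some best reply can be run without twins, and then the loss is at most exponentially small. Twins require exact equalities among the opponent's probabilities. These arise when the opponent treats different histories alike, as TF2T does by forgiving a single defection.

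The result also bears on the generosity that Fujimoto and Kaneko attribute to self-reference. Suppose that the best reply is unique, with frequencies $\mu^*$. The comparison at vertices in Lemma~\ref{L-safe} gives $\|\mu-\mu^*\|_1\le K(U-u(\mu))$. The opponent's payoff against a best reactive-$n$ strategy is therefore within $O(L_n)$ of its payoff against the best reply. Whatever benefit such a reply confers on a fixed noisy opponent is also conferred, in the limit, by a player without self-reference.

All of our results concern an opponent that does not learn. We have also not shown that Eq.~(\ref{E-learn}) finds the best reactive-$n$ strategy. It remains open whether, under mutual learning, a long reactive memory comes to act as self-reference and invites the same exploitation.

\end{document}
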